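# Tight Bounds on Every Counterfactual Conjunction: from Two Variables to Any Number

Claude

*Autonomous unpublished manuscript*

## Abstract

A probability of causation is the probability that several counterfactual statements hold for the same unit. Tight closed-form bounds that combine experimental and observational data are known for one treatment and one outcome. We solve the problem for any number of finite-valued, causally ordered variables under arbitrary confounding. For every conjunction of statements about the factual world and about static or adaptive interventions, we give an explicit formula for the exact range of its probability given all interventional distributions. The formula takes nearly linear time in the size of the data per statement, whereas the response-function linear program is doubly exponential in the number of variables. We also show that a single model attains the lower bounds along any decreasing chain of conjunctions, which determines the largest possible value of personalizing a treatment sequence. Finally, we give tight formulas for one sequential trial combined with one observational study, and a polynomial-size linear program for any other collection of experiments.

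## 1 Introduction

Would this patient recover under one course of therapy and relapse under another? Would this failure have occurred had two earlier decisions been different? Such questions concern one unit in several worlds. They underlie legal attribution, personalized medicine and unit selection [Pearl, 1999; Li and Pearl, 2019]. Experiments almost never determine their answers [Bareinboim et al., 2022], so the basic problem is to find exactly which answers the experiments allow.

For one treatment and one outcome, this problem is solved. Tian and Pearl [2000] treated binary variables, and Li and Pearl [2024] gave valid multi-valued bounds. Shu, Wang and Li [2025] found stronger closed forms and conjectured that they are tight. Shu and Li [2026] proved the conjecture. Covariates and mediators can improve these bounds for a single treatment [Shu, Lei and Li, 2026].

With more variables, the general exact methods optimize over distributions of response functions [Balke and Pearl, 1994; Zhang et al., 2022]. When only a causal order is assumed, this is a linear program [Rossetto and Antonucci, 2026]. For ten binary variables, the unreduced program has $2^{1023}$ unknowns.

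Explicit solutions exist in special cases. Shridharan and Iyengar [2023] prune the program and solve a class of interventional queries from observational data. Zhou and Sun [2026] obtain a backward recursion for Markovian chains with a complete factual record. Closest to our setting, Shahn [2026] bounds oracle time-varying strategies by backward induction, coupling the success events of different branches subject to their marginal probabilities. These results do not cover the combination of experiments with confounded observations over several decisions.

This paper gives the general formula. Its elementary step is the bound of Shu, Wang and Li, applied once per variable inside suitable latent subpopulations. The sizes of these subpopulations carry exactly the information in the experiments, and extremal models for them can always be glued together. Consequently, no inequality beyond the two-variable ones is ever needed.

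### 1.1 Key Contributions

- We give tight closed-form bounds on every counterfactual conjunction over any number of variables (Theorem 4). Experiments on variables that the query never sets cannot improve them (Corollary 5).
- We prove that the lower bounds along a chain of conjunctions are attained simultaneously (Theorem 6).
- We solve the sequential problem with only one trial and one observational study (Theorem 7). For arbitrary data and benefit functions of a fixed number of worlds, we give a polynomial-size program (Theorem 8).

## 2 Preliminaries

Let $V_1,\dots,V_d$ have finite domains $\Omega_1,\dots,\Omega_d$, each with at least two elements. Put $N=\prod_i|\Omega_i|$ and $[i]=\{1,\dots,i\}$. We consider all structural causal models

$$V_i=F_i(V_1,\dots,V_{i-1},\xi)$$

with an arbitrary shared exogenous variable $\xi$. Only the order is assumed.

A *history* is a sequence $h=v_1\cdots v_i$ with $0\le i\le d$. It is *complete* if $i=d$. We write $v_{<j}=v_1\cdots v_{j-1}$. For incomplete $h$, let $\Omega_h=\Omega_{i+1}$, and let

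$$R_h=F_{i+1}(h,\xi)$$

be the value the next variable would take after $h$. We identify a *model* with the joint law of $R=(R_h)_h$. Every such law arises, by taking $\xi=R$.

A *regime* $\sigma$ assigns to each incomplete $h$ a value in $\Omega_h$ or the symbol $*$. It generates a complete history $V_\sigma$: after $h$, the next value is $\sigma(h)$, or $R_h$ if $\sigma(h)=*$. Regimes include the factual world ($\sigma\equiv *$), all interventions $do(v_S)$, and all deterministic adaptive treatment strategies.

**Definition 1 (Counterfactual conjunction).** A *conjunction* is an event

$$Q=\{V_{\sigma_1}\in B_1,\ \dots,\ V_{\sigma_k}\in B_k\},$$

where the $\sigma_w$ are arbitrary regimes and the $B_w$ are arbitrary sets of complete histories.

We assume that some model reproduces the data. The data constraints are linear in the law of $R$, so the compatible values of $P(Q)$ form a closed interval. Its endpoints are the *tight bounds*. To condition on factual evidence, as in the probabilities of necessity and of sufficiency, include the evidence in $Q$ and divide by its known probability.

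We recall the two-variable result. Let $X$ take values $x_1,\dots,x_n$. For $j\le k$, put $e_j=P(Y_{x_j}=y_j)$ and $o_j=P(x_j,y_j)$. The tight bounds on $\mathrm{PNS}(k)=P(Y_{x_1}=y_1,\dots,Y_{x_k}=y_k)$ are

$$
\begin{aligned}
&\max\Big\{0,\ \sum_{j\le k}e_j-k+1,\ \max_{i\le k}\Big[o_i+\sum_{j\le k,\,j\ne i}\big(e_j+P(x_j)-o_j\big)-k+1\Big]\Big\},\\
&\min\Big\{\sum_{j\le k}o_j+\sum_{j>k}P(x_j),\ \min_{j\le k}e_j,\ \min_{J\subseteq[k],\,|J|\ge2}\frac{\sum_{j\in J}(e_j-o_j)}{|J|-1}\Big\}
\end{aligned}\tag{1}
$$

[Shu, Wang and Li, 2025; Shu and Li, 2026].

## 3 Main Results

We first rewrite the data and the query in common coordinates, and then state the bounds. The proofs are in the appendix.

### 3.1 Cells

**Definition 2 (Cells).** A *cell* over $h=v_1\cdots v_i$ is a signed history $s=v_1^{\varepsilon_1}\cdots v_i^{\varepsilon_i}$, with $\varepsilon_j\in\{+,-\}$. It *occurs* if

$$R_{v_{<j}}=v_j\ \text{ whenever }\varepsilon_j=+,\qquad R_{v_{<j}}\ne v_j\ \text{ whenever }\varepsilon_j=-.$$

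Let $q(s)$ be the probability that $s$ occurs. A cell over a complete history $v$ is *forbidden* by $Q$ if, for some $w$, we have $v\notin B_w$ and every $j\in[d]$ satisfies

$$\sigma_w(v_{<j})=v_j,\qquad\text{or}\qquad \sigma_w(v_{<j})=*\ \text{ and }\ \varepsilon_j=+.$$

Thus a cell consists of the units that, when forced along $h$, would have agreed at the plus positions and deviated at the minus positions. We write $sx^+$ and $sx^-$ for its one-step extensions. A nonnegative function $u$ on cells is *balanced* if, for every incomplete cell $s$ over $h$ and every $x\in\Omega_h$,

$$u(s)=\sum_{t\in\Omega_h}u(st^+)=u(sx^+)+u(sx^-).$$

**Lemma 3 (Data and queries in terms of cells).**

(a) *The function $q$ and the family of all interventional distributions, including the observational one, determine each other linearly. If $s$ has length $i$ and plus positions $S$, then*

$$q(s)=\sum_{S\subseteq T\subseteq[i]}(-1)^{|T\setminus S|}\,P\big(v_T\mid do(v_{[i]\setminus T})\big).\tag{2}$$

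(b) *The cell masses of finite measures on $R$ are exactly the balanced functions.*

(c) *$Q$ holds if and only if no forbidden cell occurs.*

Parts (a) and (b) are a form of the characterization of interventional distributions by Tian, Kang and Pearl [2006].

### 3.2 Probability of an arbitrary conjunction

**Theorem 4 (Tight bounds on every conjunction).** *For a complete cell $s$, set $L(s)=U(s)=0$ if $Q$ forbids $s$, and $L(s)=U(s)=q(s)$ otherwise. For an incomplete cell $s$ over $h$, with $n=|\Omega_h|$, set*

$$
L(s)=\max\left\{\begin{array}{l}
0,\\[2pt]
\displaystyle\sum_{x}\big[L(sx^+)+L(sx^-)\big]-(n-1)\,q(s),\\[2pt]
\displaystyle L(st^+)-\sum_{x\ne t}\big[q(sx^-)-L(sx^-)\big],\qquad t\in\Omega_h
\end{array}\right\},\tag{3}
$$

$$
U(s)=\min\left\{\begin{array}{l}
\displaystyle\sum_x U(sx^+),\\[2pt]
U(st^+)+U(st^-),\qquad t\in\Omega_h,\\[2pt]
\displaystyle\frac1{|J|-1}\sum_{x\in J}U(sx^-),\qquad J\subseteq\Omega_h,\ |J|\ge2
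\end{array}\right\}.\tag{4}
$$

*Given all interventional distributions, the set of possible values of $P(Q)$ is exactly $[L(\varnothing),U(\varnothing)]$.*

Each step is increasing in the bounds for the longer cells. The result therefore unfolds into a maximum and a minimum of fixed linear expressions in the data, as in the Tian–Pearl bounds. For $\mathrm{PNS}(k)$, both $L$ and $U$ equal $o_j$ at $x_j^+$ and $e_j-o_j$ at $x_j^-$ for $j\le k$. Dropping redundant terms recovers (1).

The interventional tables have $2^dN\le N^2$ entries, and there are fewer than $\frac43 2^dN$ cells. The minimum over $J$ is found by sorting. Computing (2) one coordinate at a time, marking forbidden cells and evaluating (3)–(4) takes $O(k\,2^dN\log N)$ operations. Ten binary variables give about $1.4$ million cells.

Usually far fewer experiments are needed.

**Corollary 5 (Irrelevant experiments).** *If no regime of $Q$ ever sets $V_{i+1}$, then every cell $s$ of length $i$ satisfies*

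$$L(s)=\sum_xL(sx^+),\qquad U(s)=\sum_xU(sx^+).$$

*Hence the bounds use only interventions on subsets of the variables that $Q$ sets. They are tight for those data alone, and no further interventional distribution can narrow them.*

### 3.3 Simultaneous attainment

Let $Y$ be a real-valued function of the complete history, with values $y_0<\dots<y_m$. For a nonempty family $\Sigma$ of regimes, put $Y^*=\max_{\sigma\in\Sigma}Y(V_\sigma)$. This is the outcome obtained by giving each unit its best regime. Every event $\{Y^*\le y\}$ is a conjunction.

**Theorem 6 (Simultaneous attainment).** *Given all interventional distributions and conjunctions $Q_1\supseteq\dots\supseteq Q_m$, one compatible model attains all their lower bounds. In particular, if $L_j$ is the lower bound of Theorem 4 for $\{Y^*\le y_j\}$, then the tight upper bound on $E[Y^*]$ is*

$$y_m-\sum_{j=0}^{m-1}(y_{j+1}-y_j)\,L_j.$$

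So $Y^*$ has a stochastically largest compatible distribution. This extends the maximally dependent coupling of Lai and Robbins [1976], for finite-valued variables, and the oracle upper bound of Shahn [2026] to data that include confounded treatment choices.

The corresponding statement for upper bounds is false. Let $X$ be uniform on $\{1,2,3\}$ and let the factual outcome always be $1$. Let $P(Y_x=1,X\ne x)=0.1$ for every $x$ and $P(Y_3=2,X\ne3)=0.1$, with all remaining mass on outcome $3$. The upper bounds for $\{\max_xY_x\le1\}$ and $\{\max_xY_x\le2\}$ are $0.15$ and $0.2$. By (8) below, attaining them requires these events to have mass $0.05$ and $0$, respectively, on $\{X=3\}$. This is impossible, since the first event implies the second.

### 3.4 One trial and one observational study

Designate some of the variables as treatments. Suppose we have only the observational distribution and a trial that randomizes all treatments. For a history $h$, let:

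- $o(h)$ be its observational probability;
- $e(h)$ be the probability of its non-treatment entries when its treatments are set;
- $r(h)=e(h)-o(h)$.

An incomplete $h$ is a *decision* history if the next variable is a treatment, and a *chance* history otherwise. Consider

$$Q=\{V\in B_0,\ V_{\sigma_1}\in B_1,\dots,V_{\sigma_k}\in B_k\},$$

where each $\sigma_w$ sets all treatments, possibly adaptively, and nothing else.

A complete $v$ is *banned* if, for some $w\ge1$, its treatments follow $\sigma_w$ and $v\notin B_w$. Put $\bar r(v)=r(v)$ unless $v$ is banned. Put $\bar o(v)=o(v)$ unless $v$ is banned or $v\notin B_0$. In the excepted cases these quantities are zero.

**Theorem 7 (Sequential probabilities of causation).** *Given $o$ and $e$, the tight bounds are*

$$1-f_\varnothing\le P(Q)\le c_\varnothing,$$

*with the following definitions.*

**Lower bound.** *At a complete history, $f_v^+=o(v)-\bar o(v)$, $f_v^-=r(v)-\bar r(v)$ and $f_v=f_v^++f_v^-$. At a chance history, each of the three quantities is summed over the extensions $hx$. At a decision history,*

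$$
\begin{aligned}
f_h^-&=\min\Big\{r(h),\ \sum_xf_{hx}^-\Big\},\\
f_h^+&=\min\Big\{o(h),\ \sum_xf_{hx},\ \min_t\Big[f_{ht}^++\sum_{x\ne t}\big(f_{hx}^-+o(hx)\big)\Big]\Big\},\\
f_h&=\min\Big\{r(h)+f_h^+,\ \sum_xf_{hx}\Big\}.
\end{aligned}\tag{5}
$$

**Upper bound.** *Each history carries numbers $b_h,c_h$ and a convex piecewise linear function $\alpha_h$ on $[0,c_h]$. At a complete history,*

$$b_v=\bar o(v),\qquad c_v=\bar o(v)+\bar r(v),\qquad \alpha_v(u)=\max\{0,u-\bar r(v)\}.$$

*At a chance history, $b_h=\sum_xb_{hx}$, $c_h=\sum_xc_{hx}$ and*

$$\alpha_h(u)=\min\Big\{\sum_x\alpha_{hx}(u_x):\ \sum_xu_x=u,\ 0\le u_x\le c_{hx}\Big\}.$$

*At a decision history, with $A=\sum_x\alpha_{hx}$,*

$$
\begin{aligned}
c_h&=\max\Big\{u:\ 0\le u\le\min_xc_{hx},\ \ u\le r(h)+\sum_xb_{hx},\ \ A(u)\le u\Big\},\\
b_h&=\min\Big\{c_h,\sum_xb_{hx}\Big\},\qquad \alpha_h(u)=\max\{A(u),\,u-r(h)\}.
\end{aligned}\tag{6}
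$$

The minimization at a chance history amounts to sorting the linear pieces of the $\alpha_{hx}$ by slope.

### 3.5 Arbitrary data and benefit functions

**Theorem 8 (Compact linear program).** *Let $Q_1,\dots,Q_M$ be conjunctions, at least one of which holds for each value of $R$. For real $\gamma_1,\dots,\gamma_M$, let*

$$g=\max\{\gamma_j:Q_j\text{ holds}\}.$$

*Let the data be any finite system of linear equations and weak inequalities on interventional probabilities. Then the tight upper bound on $E[g]$ is the maximum of $\sum_j\gamma_ju_j(\varnothing)$ over balanced functions $u_1,\dots,u_M$ such that:*

1. *$u_j$ vanishes on the cells forbidden by $Q_j$;*
2. *$q=\sum_ju_j$ satisfies $q(\varnothing)=1$ and the data constraints.*

*This linear program has fewer than $\frac43MN^2$ variables.*

The theorem covers missing experiments, partly measured experiments and confidence intervals. It gives the following bounds.

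- **Conjunctions.** For the upper bound, use $Q$ and the sure event. For the lower bound, maximize the probability of failure, using the events $\{V_{\sigma_w}\notin B_w\}$ and the sure event.
- **Benefit functions of $k$ worlds.** The values of $(V_{\sigma_1},\dots,V_{\sigma_k})$ partition the units into at most $N^k$ conjunctions. Applying the theorem to $g$ and $-g$ gives both bounds.
- **Nested counterfactuals.** For $Y_{x,W_{x'}}$, use the partition into the conjunctions $\{W_{x'}=w,\ Y_{x,w}=y\}$.
- **The lower bound on $E[Y^*]$.** Use $Q_j=\{Y^*\le y_j\}$ and $\gamma_j=-y_j$.

## 4 Examples

Both examples use hypothetical data.

### 4.1 Two Successive Treatments

A patient receives one of three drugs $X_1$ and then one of three rehabilitation programs $X_2$. Let $y$ denote recovery. How many patients would recover under all nine combinations?

Suppose that, for all $x_1,x_2$, we have $P(x_1,x_2)=1/9$, $P(x_2\mid do(x_1))=1/3$, and

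$$
\begin{gathered}
P(x_1,x_2,y)=0.1,\qquad P(y\mid do(x_1,x_2))=0.6,\\
P(x_1,y\mid do(x_2))=P(x_2,y\mid do(x_1))=0.3.
\end{gathered}
$$

Equation (2) gives the following cell masses.

| $s$ | $x_1^+x_2^+$ | $x_1^+x_2^-$ | $x_1^-x_2^+$ | $x_1^-x_2^-$ |
|---|---|---|---|---|
| $q(s)$ | $1/9$ | $2/9$ | $2/9$ | $4/9$ |
| $q(sy^+)=L(s)=U(s)$ | $0.1$ | $0.2$ | $0.2$ | $0.1$ |

Theorem 4 gives $U(x_1^+)=0.3$, $U(x_1^-)=0.15$, and the tight interval $[0,\,0.225]$. The binding inequality is

$$P(Q)\le\frac14\sum_{x_1,x_2}q(x_1^-x_2^-y^+).$$

It holds because a patient who always recovers is counted in exactly four of these cells.

Treating the pair as one nine-valued treatment in (1) gives $[0,\,0.5625]$, since that formula cannot use the single-treatment experiments. It leaves open that most patients recover whatever is prescribed.

### 4.2 Switching Therapy after Non-Response

Two strategies both start with drug $a$. Strategy $\sigma$ switches drugs if there is no early response, while $\tau$ always continues. We ask for $P(Y_\sigma=1,Y_\tau=0)$, where $Y=1$ means remission. Let $h$ be the history "$a$, no response."

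| History | Trial $e$ | Observational $o$ |
|---|---|---|
| $a$, response | 0.4 | 0.20 |
| $h$, switch, remission | 0.3 | 0.19 |
| $h$, switch, no remission | 0.3 | 0.01 |
| $h$, continue, remission | 0.3 | 0.19 |
| $h$, continue, no remission | 0.3 | 0.01 |

In Theorem 7, the triple $(f^+,f^-,f)$ is $(0.01,0.29,0.3)$ after switching and $(0.19,0.11,0.3)$ after continuing. It is therefore $(0.32,0.2,0.52)$ at $h$. Responders contribute $(0.2,0.2,0.4)$, and $f_\varnothing=0.92$. The upper recursion gives $c_\varnothing=c_h=0.3$. Thus

$$0.08\le P(Y_\sigma=1,Y_\tau=0)\le0.30.$$

Switching and continuing have equal remission rates in each study. Nevertheless, at least 8% of patients reach remission under $\sigma$ and not under $\tau$.

## 5 Conclusion

We determined exactly what interventional distributions imply about any counterfactual conjunction in a finite model with a known order and arbitrary confounding. The two-variable inequalities, applied within cells, are complete for this problem. The same construction gives the largest value of sequential personalization, tight bounds from one trial and one observational study, and compact programs for other data.

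If the order is unknown, the identified set is the union of our intervals over the compatible orders. Under a sparser causal diagram or a monotonicity assumption, the bounds remain valid but need not be tight. Those assumptions link different branches of the history tree, which our construction treats separately. Determining which of them still permit explicit tight bounds is a natural next question.

## References

- A. Balke and J. Pearl. Counterfactual probabilities: computational methods, bounds and applications. *UAI*, 1994.
- E. Bareinboim, J. Correa, D. Ibeling and T. Icard. On Pearl's hierarchy and the foundations of causal inference. In *Probabilistic and Causal Inference*, ACM, 2022.
- J. Edmonds and R. Karp. Theoretical improvements in algorithmic efficiency for network flow problems. *J. ACM* 19, 1972.
- L. Ford and D. Fulkerson. Maximal flow through a network. *Canad. J. Math.* 8, 1956.
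- T. L. Lai and H. Robbins. Maximally dependent random variables. *PNAS* 73, 1976.
- A. Li and J. Pearl. Unit selection based on counterfactual logic. *IJCAI*, 2019.
- A. Li and J. Pearl. Probabilities of causation with nonbinary treatment and effect. *AAAI*, 2024.
- N. Megiddo. Optimal flows in networks with multiple sources and sinks. *Math. Programming* 7, 1974.
- J. Pearl. Probabilities of causation: three counterfactual interpretations and their identification. *Synthese* 121, 1999.
- E. Rossetto and A. Antonucci. Partial identification under causal orders by linear programming. arXiv:2608.24427, 2026.
- Z. Shahn. As good as it gets: bounds for oracle time-varying treatment strategies. arXiv:2608.03133, 2026.
- M. Shridharan and G. Iyengar. Scalable computation of causal bounds. *JMLR* 24, 2023.
- X. Shu, Z. Lei and A. Li. General probabilities of causation with causal knowledge. arXiv:2608.12657, 2026.
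- X. Shu and A. Li. Unified sharp bounds on probabilities of causation. arXiv:2610.27398, 2026.
- X. Shu, S. Wang and A. Li. Identification of probabilities of causation: from recursive to closed-form bounds. arXiv:2505.15274, 2025.
- J. Tian, C. Kang and J. Pearl. A characterization of interventional distributions in semi-Markovian causal models. *AAAI*, 2006.
- J. Tian and J. Pearl. Probabilities of causation: bounds and identification. *Ann. Math. Artif. Intell.* 28, 2000.
- J. Zhang, J. Tian and E. Bareinboim. Partial counterfactual identification from observational and experimental data. *ICML*, 2022.
- L. Zhou and X. Sun. Sharp bounds for posterior causal attribution given complete factual records. arXiv:2611.11307, 2026.

## A Supplemental Material

The allocation in A.2 and the use of minimum cuts in A.3 parallel the two-variable proof of Shu and Li [2026]. We prove every step in the form needed for the induction, using two standard tools.

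**Placement.** Let $\mu$ be a finite measure on a finite set $Z$, and let $C\subset\mathbb R$ have length $|C|=\mu(Z)$. Suppose that the sets $D_j\subseteq C$ are disjoint, the sets $H_j\subseteq Z$ are disjoint, and $|D_j|\le\mu(H_j)$. Then some map $C\to Z$ has law $\mu$ and sends each $D_j$ into $H_j$. To construct it, distribute on $D_j$ the restriction of $\mu$ to $H_j$, scaled down to mass $|D_j|$. Distribute the unused mass on the rest of $C$. All subsets of $\mathbb R$ used here are finite unions of intervals.

**Flows.** In a finite network, the maximum flow equals the minimum cut [Ford and Fulkerson, 1956]. Any flow can be increased to a maximum flow by finitely many shortest augmenting paths [Edmonds and Karp, 1972]. These paths are simple, so augmentation never decreases the flow on an edge leaving the source or entering the sink; compare Megiddo [1974].

### A.1 Cells

For a history $h$, let $Z_h$ collect the responses $R_{h'}$ at all incomplete histories $h'$ beginning with $h$. Its set of possible values $\mathcal Z_h$ is a single point if $h$ is complete. Otherwise,

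$$\mathcal Z_h=\Omega_h\times\prod_x\mathcal Z_{hx}.$$

For a measure $\mu$ on $\mathcal Z_h$, let $\mu^{x+}$ and $\mu^{x-}$ be the marginals on $\mathcal Z_{hx}$ of its restrictions to $\{R_h=x\}$ and $\{R_h\ne x\}$.

Fix a balanced function $q$. Say that $\mu$ *fits* a cell $s$ over $h$ if its total mass is $q(s)$ and, when $h$ is incomplete, every $\mu^{x\pm}$ fits $sx^\pm$. Starting from a model $P$ and iterating these operations along $s$ produces the measure $P(Z_h\in\cdot\,,\ s\text{ occurs})$. Hence $P$ has cell masses $q$ exactly when it fits the empty cell.

**Gluing construction.** Suppose that measures $\mu_{x\pm}$ fit the cells $sx^\pm$. Partition $[0,q(s))$ into intervals $C_x$ of lengths $q(sx^+)$, and put $R_h=x$ on $C_x$. The complement of $C_x$ has length $q(sx^-)$. Separately for each $x$, define $Z_{hx}$ to have law $\mu_{x+}$ on $C_x$ and law $\mu_{x-}$ on its complement. The resulting measure on $\mathcal Z_h$ fits $s$, whichever placements are used.

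*Proof of Lemma 3.* (a) By induction along the causal order, under $do(v_{[i]\setminus T})$ the variables in $T$ equal $v_T$ exactly when $R_{v_{<j}}=v_j$ for all $j\in T$. The probability of this event is the sum of $q$ over the cells over $v_1\cdots v_i$ whose plus positions contain $T$. Inclusion–exclusion inverts this relation and gives (2).

(b) Cell masses are balanced by definition. Conversely, given a balanced function, repeated gluing from the complete cells produces a measure that fits the empty cell.

(c) We have $V_\sigma=v$ exactly when, for every $j$, either $\sigma(v_{<j})=v_j$, or $\sigma(v_{<j})=*$ and $R_{v_{<j}}=v_j$. Exactly one cell over $v$ occurs. That cell is therefore forbidden exactly when $V_{\sigma_w}=v\notin B_w$ for some $w$. ∎

### A.2 Probability of an arbitrary conjunction: the upper bound

We set up Theorems 4 and 6 together. Let $Q_1\supseteq\dots\supseteq Q_m$ be conjunctions. Writing $Q_\ell$ as $Q_1\cap\dots\cap Q_\ell$ changes neither the event nor its tight bounds. We may thus assume that the sets of forbidden cells increase with $\ell$.

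For a cell $s$ over $h$, define $\lambda_s:\mathcal Z_h\to[m]\cup\{\infty\}$ as follows. If $s$ is complete, $\lambda_s$ is the least $\ell$ for which $Q_\ell$ forbids $s$, or $\infty$ if there is none. Otherwise,

$$\lambda_s\big(t,(z_x)_x\big)=\min\Big\{\lambda_{st^+}(z_t),\ \min_{x\ne t}\lambda_{sx^-}(z_x)\Big\}.\tag{7}$$

If $s$ occurs and $R_h=t$, the one-step extensions that occur are exactly those in (7). By Lemma 3(c), $Q_\ell$ fails exactly when $\lambda_\varnothing\le\ell$.

For the upper bound, take $m=1$ and call a point *good for $s$* if $\lambda_s=\infty$.

**Claim.** *The largest good mass of a measure fitting $s$ is $U(s)$.*

*Proof.* We use backward induction on the length of $s$. The claim is immediate for complete cells.

Let $\mu$ fit an incomplete cell $s$. Let $u$ be its good mass, and let $a_x$ be its good mass on $\{R_h=x\}$. By (7) and the induction hypothesis,

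$$\sum_xa_x=u,\qquad 0\le a_x\le U(sx^+),\qquad u-a_x\le U(sx^-).\tag{8}$$

Conversely, suppose that (8) holds. Choose maximizing measures for all $sx^\pm$. In the gluing construction, choose $D_x\subseteq C_x$ of length $a_x$, which is possible because $U(sx^+)\le q(sx^+)$. By placement, we can make $Z_{hx}$ good for $sx^+$ on $D_x$. We can also make it good for $sx^-$ on $\bigcup_{t\ne x}D_t$, which has length $u-a_x$. Every point of $\bigcup_tD_t$ is then good for $s$. So the maximum good mass is the largest $u$ for which (8) is solvable.

System (8) asks for numbers

$$a_x\in\big[\max\{0,u-U(sx^-)\},\ U(sx^+)\big]$$

with sum $u$. For $u\ge0$, they exist exactly when three conditions hold.

1. The upper endpoints sum to at least $u$.
2. Every interval is nonempty.
3. The lower endpoints sum to at most $u$. Equivalently, $\sum_{x\in J}(u-U(sx^-))\le u$ for every $J\subseteq\Omega_h$.

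The last inequality is automatic for $|J|\le1$. The three conditions therefore say that $u$ is at most every entry in the three rows of (4). ∎

### A.3 The lower bound and simultaneous attainment

Let $L_\ell$ be the function (3) for $Q_\ell$, and put $\varphi_\ell=q-L_\ell$.

**Claim.** *Every $\mu$ fitting $s$ satisfies $\mu(\lambda_s\le\ell)\le\varphi_\ell(s)$. One such $\mu$ attains equality for all $\ell$.*

*Proof.* Again we use backward induction, and complete cells are immediate. For incomplete $s$, consider the following transportation problem.

- Supplier $x^\pm$ has stock $\varphi_\ell(sx^\pm)$.
- Receiver $t\in\Omega_h$ has capacity $q(st^+)$.
- Supplier $x^+$ may ship only to $x$, and supplier $x^-$ to any $t\ne x$.

*Its value.* By max-flow/min-cut, the value is the minimum over $D\subseteq\Omega_h$ of the capacity outside $D$ plus the stock of the suppliers adjacent to $D$. The empty set costs $q(s)$. The set $\{t\}$ costs

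$$q(s)-L_\ell(st^+)+\sum_{x\ne t}\varphi_\ell(sx^-).$$

If $|D|\ge2$, every $x^-$ is adjacent to $D$. Since $\varphi_\ell(st^+)\le q(st^+)$, the cheapest such set is $\Omega_h$, which costs

$$n\,q(s)-\sum_x\big[L_\ell(sx^+)+L_\ell(sx^-)\big].$$

Comparison with (3) shows that the value is $\varphi_\ell(s)$.

*Validity.* Let $\mu$ fit $s$. For each point with $\lambda_s\le\ell$, choose a term attaining the minimum in (7). Ship the point's mass from the corresponding supplier to receiver $R_h$. The induction hypothesis gives the stock constraints, and $\mu(R_h=t)=q(st^+)$ gives the capacity constraints. Hence $\mu(\lambda_s\le\ell)\le\varphi_\ell(s)$.

*Attainment.* Choose measures $\mu_{x\pm}$ that attain equality at all levels. Split supplier $x^\pm$ into $m$ copies, and give copy $\ell$ the stock $\mu_{x\pm}(\lambda_{sx^\pm}=\ell)$. The copies of levels at most $\ell$ have total stock $\varphi_\ell(sx^\pm)$.

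Take a maximum flow using level $1$. Augment it to a maximum flow using levels $1$ and $2$, and continue through level $m$. No copy's total shipment ever decreases. In the final flow, the copies of levels at most $\ell$ therefore ship at least $\varphi_\ell(s)$, for every $\ell$.

Now glue. Inside $C_t$, reserve disjoint intervals whose lengths are the shipments from the various copies to $t$. The intervals for $x^+$ lie in $C_x$, and those for $x^-$ lie outside it. By placement, we can arrange that $\lambda_{sx^\pm}(Z_{hx})=\ell$ on all intervals belonging to copy $\ell$ of $x^\pm$. On those intervals, (7) gives $\lambda_s\le\ell$. Thus $\mu(\lambda_s\le\ell)\ge\varphi_\ell(s)$ for every $\ell$. ∎

*Proof of Theorems 4 and 6.* Apply the two claims to the empty cell. With $m=1$, they give the endpoints in Theorem 4, and mixtures give all intermediate values. For general $m$, the second claim gives simultaneous attainment. Finally,

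$$E[Y^*]=y_m-\sum_{j<m}(y_{j+1}-y_j)\,P(Y^*\le y_j),$$

and the events in this sum form a chain. ∎

*Proof of Corollary 5.* If $V_{i+1}$ is never set, no forbidden cell has a minus sign at position $i+1$. By the two claims, $L(sx^-)=U(sx^-)=q(sx^-)$.

Since $\sum_xq(sx^-)=(n-1)q(s)$, the second row of (3) equals $\sum_xL(sx^+)$, and it dominates the other rows. The choice $a_x=U(sx^+)$ solves (8), because $\sum_{t\ne x}U(st^+)\le q(sx^-)$. This proves both identities.

Evaluation from the empty cell therefore visits only cells with plus signs at all unset variables. By (2), their masses involve no intervention on those variables. Every compatible completion of the remaining experiments gives the same interval. ∎

### A.4 One trial and one observational study

*Proof of Theorem 7.* Call $h$ *reached* if $R_{v_{<j}}=v_j$ at all its non-treatment positions, and *factual* if this holds at all its positions. These events have probabilities $e(h)$ and $o(h)$. The event $Q$ holds exactly when no banned history is reached and the factual complete history lies in $B_0$.

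**Gluing.** We use measures on $\{+,-\}\times\mathcal Z_h$. The sign $+$ means factual, and $-$ means reached but not factual. Such a measure induces one at $hx$, retaining a sign and $Z_{hx}$, as follows.

- At a chance history, restrict to $\{R_h=x\}$ and keep the sign.
- At a decision history, keep all the mass. The new sign is $+$ exactly when the old sign is $+$ and $R_h=x$.

A measure *fits* $h$ if its signs have masses $o(h)$ and $r(h)$, and all its induced measures fit. Compatible models are exactly the measures fitting $\varnothing$.

Measures fitting the histories $hx$ can always be glued. At a chance history, add them, putting $R_h=x$ on the $x$th summand and filling the other subtrees arbitrarily.

At a decision history, partition $[0,e(h))$ into intervals $C_x$ of lengths $o(hx)$ and an interval $C_\bot$ of length $r(h)$. On $C_x$, use sign $+$ and $R_h=x$. On $C_\bot$, use sign $-$ and any $R_h$. Place the plus part of the measure for $hx$ on $C_x$. Place its minus part on the complement, which has length $r(hx)$.

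**Upper bound.** Call a pair $(u,a)$ of functions on histories *coherent* if:

- $0\le a\le u$, and $a(h)=\sum_xa(hx)$ at incomplete histories;
- $u(h)=\sum_xu(hx)$ at chance histories;
- $u(h)=u(hx)$ for every $x$ at decision histories.

The gluing used only these properties of $(e,o)$. So every coherent pair with $u(\varnothing)=a(\varnothing)$ gives the reached and factual masses of some finite measure on $R$.

We show that the tight upper bound is the maximum of $u(\varnothing)$ over coherent pairs satisfying

$$a\le o,\ \ u-a\le r\ \text{ everywhere};\qquad a\le\bar o,\ \ u-a\le\bar r\ \text{ at complete histories}.\tag{9}$$

A compatible model gives such a pair, namely $u(h)=P(Q,\ h\text{ reached})$ and $a(h)=P(Q,\ h\text{ factual})$. Conversely, (9) makes $(e-u,o-a)$ coherent, and $r(\varnothing)=0$ forces $u(\varnothing)=a(\varnothing)$. Realize both pairs and add the two measures. The sum is a compatible model. By (9), the first measure is concentrated on $Q$, so $P(Q)\ge u(\varnothing)$.

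Let $K_h$ be the convex set of values $(u(h),a(h))$ allowed by coherence and (9) on the subtree rooted at $h$. We prove by induction that

$$K_h=\{(u,a):0\le u\le c_h,\ \alpha_h(u)\le a\le\min(u,b_h)\},$$

that $b_h\le c_h$, and that the interval for $a$ is nonempty for every $u\in[0,c_h]$.

At a complete history, this restates $0\le a\le\bar o$ and $0\le u-a\le\bar r$.

At a chance history, the constraints at $h$ follow by adding those at the $hx$. Hence $K_h=\sum_xK_{hx}$. For fixed $u$, the least $a$ is $\alpha_h(u)$ by definition. The greatest is $\min(u,\sum_xb_{hx})$, because $b_{hx}\le c_{hx}$.

At a decision history, all extensions share the same $u\le\min_xc_{hx}$. The sum of their $a$-values ranges over the nonempty interval $[A(u),\sum_x\min(u,b_{hx})]$. The only additional constraints are $u-r(h)\le a\le u$. The resulting interval is

$$\Big[\max\{A(u),u-r(h)\},\ \min\Big\{u,\sum_xb_{hx}\Big\}\Big].$$

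It is nonempty exactly when $A(u)\le u$ and $u\le r(h)+\sum_xb_{hx}$. Since $A$ is convex and $A(0)=0$, these $u$ form an interval starting at zero. This gives (6) and completes the induction. The tight upper bound is $c_\varnothing$.

**Lower bound.** At a complete history, call sign $-$ *bad* if the history is banned. Call sign $+$ bad if the history is banned or lies outside $B_0$. At an incomplete history, a point is bad if some point it induces is bad. At the root, a point of sign $+$ is bad exactly when $Q$ fails.

Let $W_h$ be the set of nonnegative pairs $(y^+,y^-)$ for which some fitting measure has bad mass at least $y^\pm$ on sign $\pm$. We prove that

$$
\begin{gathered}
W_h=\{y\ge0:\ y^+\le f_h^+,\ \ y^-\le f_h^-,\ \ y^++y^-\le f_h\},\\
\max(f_h^+,f_h^-)\le f_h\le f_h^++f_h^-.
\end{gathered}\tag{10}
$$

A set of this form consists of the nonnegative points below the segment joining its two corners $(f_h^+,f_h-f_h^+)$ and $(f_h-f_h^-,f_h^-)$.

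Statement (10) is immediate at complete histories. At a chance history, $W_h=\sum_xW_{hx}$. The inequalities and the corners both add, so (10) is preserved.

At a decision history, form the following network.

- The source feeds a node for each $x$, with capacity $f_{hx}$.
- That node feeds $x^+$ and $x^-$, with capacities $f_{hx}^+$ and $f_{hx}^-$.
- The receivers are $\Omega_h\cup\{\bot\}$. Node $x^+$ feeds receiver $x$, and $x^-$ feeds every other receiver. These edges have unlimited capacity.
- Receiver $t\in\Omega_h$ feeds the sink with capacity $o(ht)$. Receiver $\bot$ feeds it with capacity $r(h)$.

To a flow, associate the pair consisting of its total through $\Omega_h$ and its amount through $\bot$. These pairs form a convex set that is closed downward in the nonnegative quadrant.

This set equals $W_h$. Given a fitting measure, charge each bad point to one extension $hx$ at which it is bad. Route its mass through $x^\pm$, according to its induced sign, to receiver $R_h$ if its own sign is $+$ and to $\bot$ otherwise. The induction hypothesis makes this a flow. Conversely, in any flow the amounts through $(x^+,x^-)$ lie in $W_{hx}$. Choose fitting measures with at least those bad masses. Reserve disjoint intervals inside the $C_t$ and $C_\bot$ for the shipments, and place the bad masses on them, as in A.3.

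Consider the three maximum flows obtained by opening only the receivers in $\Omega_h$, only $\bot$, or all receivers. Augmenting either of the first two to an overall maximum decreases no receiver's flow. Both corners are therefore attained, and (10) holds with these three flow values.

It remains to compute the values. A cut chooses a set $D$ of open receivers and pays the capacities of the other open receivers. For each $x$, it also pays $0$, $f_{hx}^+$, $f_{hx}^-$ or $f_{hx}$, according as neither node, only $x^+$, only $x^-$, or both nodes are adjacent to $D$.

If $D$ contains $\bot$ or at least two elements of $\Omega_h$, every $x^-$ is adjacent to $D$. When $\Omega_h$ is open, the cost apart from any payment for $\bot$ is then

$$\sum_{x\in D\cap\Omega_h}f_{hx}+\sum_{x\in\Omega_h\setminus D}\big(f_{hx}^-+o(hx)\big)\ \ge\ \sum_xf_{hx}.\tag{11}$$

The inequality uses $f_{hx}\le f_{hx}^-+f_{hx}^+\le f_{hx}^-+o(hx)$, and equality holds when $D\supseteq\Omega_h$. The three cases are now as follows.

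- With only $\bot$ open, the two possible cuts give $f_h^-$ in (5).
- With only $\Omega_h$ open, the empty set, the singletons and (11) give $f_h^+$.
- With all receivers open, the cuts with $\bot\notin D$ have minimum cost $r(h)+f_h^+$. By (11), the others have minimum cost $\sum_xf_{hx}$. This gives $f_h$.

Thus (10) holds at every history, and the largest possible probability that $Q$ fails is $f_\varnothing$. ∎

### A.5 Arbitrary data and benefit functions

*Proof of Theorem 8.* Take a compatible model. Assign each value of $R$ to one index $j$ for which $Q_j$ holds and $g=\gamma_j$. Let $u_j(s)$ be the probability that $s$ occurs and the assigned index is $j$. By Lemma 3, these functions are feasible, and their objective value is $E[g]$.

Conversely, take a feasible solution. By Lemma 3(b), each $u_j$ gives the cell masses of a finite measure $\mu_j$ on $R$. By Lemma 3(c), $\mu_j$ is concentrated on $Q_j$, where $g\ge\gamma_j$. The sum $\sum_j\mu_j$ is a probability measure, and it satisfies the data constraints by Lemma 3(a). Under this model, $E[g]\ge\sum_j\gamma_ju_j(\varnothing)$. The two maxima are therefore equal.

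Finally, each additional variable multiplies the number of cells of the current length by at least four. Hence there are fewer than $\frac43 2^dN\le\frac43N^2$ cells in total, and the program has $M$ variables for each. ∎
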